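\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\RF}{\mathsf{RF}_B}
\newcommand{\RFi}{\mathsf{RF}_B^{\backslash i}}
\newcommand{\tree}{\mathsf{TREE}}

\title{Stability of Random Forests and Coverage of Their Prediction Intervals:\\
A Two-Sample Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Wu, and Nettleton that a random forest with finitely many trees is stable. Each training point divides the trees into two samples, those that used it and those that did not. The forest differs from the corresponding out-of-bag forest by a fraction of the difference between the two sample means. One use of the Cauchy--Schwarz inequality and one use of Hoeffding's inequality then prove the theorem. Neither forest is approximated by an infinite one, and no stability theorem for bagging is assumed. We recover the original bound for every sample size and number of trees, with its Monte Carlo term halved. The same calculation and a single comparison of ranks give both finite-sample coverage bounds for out-of-bag prediction intervals. The upper bound no longer needs distinct residuals.
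\end{abstract}

\section{Introduction}
The random forest (RF) \cite{breiman} is among the most widely used methods for regression. Its trees are grown greedily, and for that reason much of its theory concerns simplified variants \cite{biau}. Wang, Wu, and Nettleton \cite{wwn} obtained a guarantee for the algorithm as it is actually run: the RF is stable, and so its out-of-bag (OOB) errors can be used to calibrate a prediction interval (PI). This paper gives a simpler proof of their result.

\subsection{Stability of random forests}
Write $\RF$ for the average of $B$ trees trained on $n$ points. For $i\in[n]=\{1,\ldots,n\}$, write $\RFi$ for the average of those trees that did not use the $i$th point.

\begin{theorem}[Stability of random forests \cite{wwn}, informal]\label{thm:informal}
Let the training points and the test point $(X,Y)$ be independent and identically distributed (iid). Then
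\[
\p\left(|\RF(X)-\RFi(X)|>\varepsilon_{n,B}\right)\le\nu_{n,B},
\]
where the explicit parameters $\varepsilon_{n,B}$ and $\nu_{n,B}$ can be made small if $n$ and $B$ are large and $Y^2$ has a light tail.
\end{theorem}

The proof in \cite{wwn} moves from $\RF$ to a forest with infinitely many trees, from there to an infinite OOB forest, and from there to $\RFi$. The middle step quotes a theorem of Soloff, Barber, and Willett \cite{sbw}. Each outer step needs a concentration bound, followed by a truncation lemma. Later work gives cleaner and more general forms of the middle step \cite{sbw2,bs}, but substituting them leaves the outer steps in place.

We compare the two finite forests directly. If $B_i$ trees omit point $i$ and $0<B_i<B$, then
\begin{equation}\label{eq:idea}
\RF-\RFi=\Big(1-\frac{B_i}{B}\Big)
\Big(\text{mean of the trees using $i$}-\text{mean of the trees omitting $i$}\Big).
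\end{equation}
Once we know which trees omit $i$, the right side is an ordinary two-sample statistic. It concentrates around a fraction of the gap between the two population means, and the squares of these $n$ gaps have a bounded sum. Appendix \ref{app:main} contains the whole proof.

\subsection{Random-forest prediction intervals}
The OOB errors $R_i=|Y_i-\RFi(X_i)|$ are a by-product of training, and their quantiles were proposed as half-widths of PIs in \cite{johansson,zhang}. For $\alpha\in(0,1)$, let $Q_\alpha$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of $R_1,\ldots,R_n$, with $Q_\alpha=\infty$ if this index is $n+1$.

\begin{theorem}[Coverage bounds, informal]
In the setting of Theorem \ref{thm:informal},
\begin{align*}
\p\left(|Y-\RF(X)|\le Q_\alpha+\varepsilon_{n,B}\right)&\ge 1-\alpha-2\sqrt{\nu_{n,B}},\\
\p\left(|Y-\RF(X)|\le Q_\alpha-\varepsilon_{n,B}\right)&\le 1-\alpha+\tfrac1{n+1}+2\sqrt{\nu_{n,B}}.
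\end{align*}
\end{theorem}

Bounds of this form are the second result of \cite{wwn}. There, each takes three successive approximations, and the upper bound assumes that certain residuals have no ties.

In this paper, we
\begin{itemize}
\item prove the stability theorem of \cite{wwn} from textbook inequalities, with parameters at least as good as the original ones;
\item derive both coverage bounds from one comparison of ranks; and
\item remove the assumption on ties from the upper bound.
\end{itemize}

\section{Concepts of algorithmic stability}
Stability is usually defined by deleting a training point and running the algorithm again \cite{bousquet,jackknife,sbw}. As in \cite{wwn}, we instead discard the trees that used the point. The two predictors being compared then share trees, and one of them has a random number of trees.

\begin{definition}[Conditional stability]
Given a training set $D$ and a test input $X$, the RF is $(h,\nu)$-conditionally-stable if
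\[
\frac1n\sum_{i=1}^n\p\left(|\RF(X)-\RFi(X)|\ge h\ \middle|\ D,X\right)\le\nu .
\]
\end{definition}

\begin{definition}[Stability]
For iid data, the RF is $(h,\nu)$-stable if
\[
\p\left(|\RF(X)-\RFi(X)|\ge h\right)\le\nu\qquad\text{for every }i\in[n].
\]
\end{definition}

We write $\ge h$ where \cite{wwn} writes $>h$. This makes the requirement slightly stronger, and it will take care of ties in Section \ref{sec:pi}.

\section{Stability of random forests}
\subsection{Basics of random forests}
Let $n\ge2$, $B\ge1$, and $D=((X_i,Y_i))_{i\in[n]}$. A bag $r$ is a uniformly distributed element of $[n]^n$. A tree predictor $\tree$ is a measurable function of the data points listed by $r$ and of an independent random seed $\xi$. We use only one property of trees: their predictions lie between the smallest and largest responses in their bag. In particular, whatever the splitting rule,
\[
|\tree(x)|\le Z_{(n)}\equiv\max_{i\in[n]}|Y_i|.
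\]
The trees $\tree_1,\ldots,\tree_B$ come from iid pairs $(r_b,\xi_b)$, independent of the data. With $O_i=\{b:i\notin r_b\}$ and $B_i=|O_i|$,
\[
\RF=\frac1B\sum_{b=1}^B\tree_b,\qquad \RFi=\frac1{B_i}\sum_{b\in O_i}\tree_b .
\]
We set $\RFi=0$ if $B_i=0$. Our bounds count this event as a failure, so the convention does not matter.

The indicators $J_i=\I\{i\in r\}$ have mean $p$ and pairwise covariance $-q$, where
\[
p=1-(1-1/n)^n,\qquad q=(1-1/n)^{2n}-(1-2/n)^n .
\]
Here $q\ge0$ because $(1-1/n)^2\ge1-2/n\ge0$. Also $1-1/e<p\le3/4$, so $p^2>1/3$. The constant appearing in \cite{sbw,wwn} is
\[
\eta=\frac{p}{1-p}+\frac{q}{(1-p)^2}.
\]
Finally, we recall Hoeffding's inequality \cite[Theorem 2]{hoeffding}. If $V_b\in[-M,M]$ are finitely many independent random variables, $w_b$ are constants with $\sum_bw_b^2\le v$, and $M,v,t>0$, then
\begin{equation}\label{eq:hoeffding}
\p\Big(\Big|\sum_bw_b(V_b-\E V_b)\Big|\ge t\Big)\le2e^{-t^2/(2M^2v)}.
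\end{equation}

\subsection{Finite-$B$ random forests}
We first state the result with free parameters, and then specialize it to those of \cite{wwn}.

\begin{theorem}[Stability of finite-$B$ random forests]\label{thm:main}
For $M,\varepsilon,t>0$, let
\begin{equation}\label{eq:delta}
\beta=\frac{3\eta M^2}{n\varepsilon^2}+2\left(p+(1-p)e^{-t^2/(2M^2)}\right)^B,
\qquad \delta=\beta+\p(Z_{(n)}>M).
\end{equation}
\begin{itemize}
\item[(a)] For every $X$ and every $D$ with $Z_{(n)}\le M$, the RF is $(\varepsilon+t,\beta)$-conditionally-stable.
\item[(b)] For iid data, the RF is $(\varepsilon+t,\delta)$-stable.
\end{itemize}
\end{theorem}

The two terms of $\beta$ correspond to the mean and the fluctuation of \eqref{eq:idea}. The first bounds the fraction of indices $i$ for which the gap
\begin{equation}\label{eq:gap}
d_i=\E[\tree(X)\mid D,X,\ i\in r]-\E[\tree(X)\mid D,X,\ i\notin r]
\end{equation}
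exceeds $\varepsilon$ in absolute value. The second is Hoeffding's bound, averaged over $B_i$.

To state the original theorem, suppose $0<\E[Z_{(n)}^2]<\infty$, take $\lambda>1$ and $\varepsilon_2>0$, and set
\[
\nu_2=\frac{\lambda\eta\,\E[Z_{(n)}^2]}{n\varepsilon_2^2},\qquad
g=2\big(p+(1-p)\nu_2^{1/B}\big)^B,\qquad
\tau=\p\big(Z_{(n)}^2>\lambda\E[Z_{(n)}^2]\big).
\]
Only the case $\nu_2<1$ has content. The remaining parameters of \cite{wwn} are
\[
\varepsilon_1=\varepsilon_3=\sqrt{2\lambda\E[Z_{(n)}^2]\ln(1/\nu_2)/B},\qquad
\nu_1=2\nu_2+2\tau,\qquad \nu_3=g+2\tau,
\]
with totals $\varepsilon_{n,B}=\varepsilon_2+2\varepsilon_1$ and $\nu_{n,B}=\nu_1+\nu_2+\nu_3=3\nu_2+g+4\tau$. In Theorem \ref{thm:main}, choose
\begin{equation}\label{eq:choice}
M^2=\lambda\E[Z_{(n)}^2],\qquad\varepsilon=\varepsilon_2,\qquad t=\varepsilon_1 .
\end{equation}
Then $e^{-t^2/(2M^2)}=\nu_2^{1/B}$, so $\delta=3\nu_2+g+\tau$, and we obtain the following.

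\begin{corollary}\label{cor:original}
For iid data, the RF is $(\varepsilon_2+\varepsilon_1,\ 3\nu_2+g+\tau)$-stable. In particular,
\[
\p\left(|\RF(X)-\RFi(X)|>\varepsilon_{n,B}\right)\le\nu_{n,B},
\]
which is Theorem 8 of \cite{wwn}.
\end{corollary}

\begin{remark}
In the same way, part (a) with $M=Z_{(n)}$ gives the conditional result \cite[Theorem 7]{wwn}, and part (b) with $|Y|\le M$ gives the result for bounded responses \cite[Corollary 4]{wwn}. In both cases the Monte Carlo term of the threshold is halved.
\end{remark}

Since $M$ is free, the smallness claim in Theorem \ref{thm:informal} needs no estimate of an expected maximum.

\begin{corollary}\label{cor:vanish}
Let the data be iid and let $B$ depend on $n$. Suppose that some sequence $M_n\ge1$ satisfies
\[
n\,\p(|Y|>M_n)\to0\qquad\text{and}\qquad M_n^2/\min\{n,B\}\to0 .
\]
Then the parameters of Theorem \ref{thm:main} can be chosen so that $\varepsilon,t,\delta\to0$. Such a sequence exists if $\E[e^{sY^2}]<\infty$ for some $s>0$ and $B/\ln n\to\infty$. It also exists if $\E[Y^2]<\infty$ and $B\ge n$.
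\end{corollary}

The first case includes sub-gamma $Y^2$ with $B=\Omega(\ln^2n)$, the setting of \cite[Corollary 2]{wwn}. Heavier tails are also discussed in the appendix of that paper.

\subsection{Comparison with earlier proofs and limitations}
The bound on $\sum_id_i^2$ in our proof is not new. Up to the factor $p^2$, it is the mean-square stability of infinite bagging \cite[Theorem 6]{sbw2}, \cite[Proposition 5]{bs}. The idea of applying Cauchy--Schwarz against the inclusion indicators is from \cite{sbw}. We derive the bound in two lines, so nothing is quoted from these papers. The gap \eqref{eq:gap} is also a known measure of the influence of a training point, and estimators of it by a difference of sample means are analyzed in \cite{feldman,banzhaf}. From \cite{wwn} we keep the bound $|\tree|\le Z_{(n)}$ and the use of the binomial generating function.

What changes is the treatment of finitely many trees; see Table \ref{tab:compare}. The detour through infinite forests pays separately for Monte Carlo errors of orders $B^{-1/2}$ and $B_i^{-1/2}$. These errors partly cancel because the forests share trees, and in \eqref{eq:idea} there is just one error, of order $(1/B_i-1/B)^{1/2}$. The price is that we bound the mean of \eqref{eq:idea} by $|d_i|$, whereas the infinite forests differ by only $p|d_i|$. This multiplies $\nu_2$ by $1/p^2<3$. The concentration step that we omit cost $2\nu_2$ in \cite{wwn}, so nothing is lost.

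\begin{table}[ht]
\centering
\caption{The two proofs of random-forest stability}\label{tab:compare}
\begin{tabular}{lll}
\toprule
 & Proof in \cite{wwn} & This paper\\
\midrule
Differences to be controlled & Three & One\\
Stability theorem for bagging & Quoted from \cite{sbw} & Replaced by two lines\\
Uses of Hoeffding's inequality & Two & One\\
Unbounded responses & Truncation lemma, used twice & One excluded event\\
Threshold & $\varepsilon_2+2\varepsilon_1$ & $\varepsilon_2+\varepsilon_1$\\
Failure probability & $3\nu_2+g+4\tau$ & $3\nu_2+g+\tau$\\
\bottomrule
\end{tabular}
\end{table}

Like the original proof, ours sees a tree only through the largest response. It therefore does not explain the stability observed numerically in \cite{wwn} for Cauchy responses.

\section{Random-forest prediction intervals}\label{sec:pi}
\subsection{Comparison with related arguments}
Barber et al.\ \cite[Theorem 5]{jackknife} prove coverage for the inflated jackknife interval of a stable algorithm. They compare its residuals with exchangeable ones and count the large discrepancies by Markov's inequality; see also \cite[Theorem 6.12]{book}. For ensembles, Kim, Xu, and Barber \cite{kim} obtain coverage $1-2\alpha$ without stability, using a different interval and a binomial number of bags.

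In \cite{wwn}, the exchangeable residuals are those of infinite forests. Each coverage bound then takes two rounds of the counting argument and a further concentration step for the test error. We take the exchangeable residuals from $n+1$ finite forests, one of which is $\RF$ itself. The test error then needs no approximation, and one round of the argument of \cite{jackknife} gives both bounds. The other $n$ forests appear only in the proof.

\subsection{Non-asymptotic coverage guarantees}
\begin{theorem}[Coverage lower and upper bounds]\label{thm:coverage}
Let the data be iid, let $\delta$ be as in \eqref{eq:delta}, and let $h\ge\varepsilon+\sqrt2\,t$. For every $\alpha\in(0,1)$,
\begin{align*}
\p\left(|Y-\RF(X)|\le Q_\alpha+h\right)&\ge1-\alpha-2\sqrt\delta,\\
\p\left(|Y-\RF(X)|\le Q_\alpha-h\right)&\le1-\alpha+\tfrac1{n+1}+2\sqrt\delta .
\end{align*}
\end{theorem}

Theorems 9 and 10 of \cite{wwn} state these inequalities with $h=\varepsilon_{n,B}$ and with $\nu_1+2\sqrt{\nu_2}+2\sqrt{\nu_3}$ in place of $2\sqrt\delta$. Both follow from the choice \eqref{eq:choice}. Indeed, $\varepsilon_{n,B}=\varepsilon+2t$ is an admissible $h$, and $\nu_3\ge g\ge\nu_2$ gives
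\[
\delta\le3\nu_2+\nu_3\le(\sqrt{\nu_2}+\sqrt{\nu_3})^2 .
\]

\begin{remark}
Theorem \ref{thm:coverage} allows ties, and hence discrete responses. Amann, Leeb, and Steinberger \cite{amann} showed, in an asymptotic setting, that shrinking a jackknife interval prevents overcoverage without any continuity assumption.
\end{remark}

\subsection{Asymptotic coverage guarantee}
\begin{corollary}[Asymptotic coverage]\label{cor:asymptotic}
Under the conditions of Corollary \ref{cor:vanish}, suppose that the conditional law of $Y$ given $X$ almost surely has no atoms. Then $\p(|Y-\RF(X)|\le Q_\alpha)\to1-\alpha$.
\end{corollary}

\begin{remark}
The asymptotic result \cite[Theorem 11]{wwn} has a different hypothesis, equicontinuity of the marginal distribution functions of the test error, and we do not reprove that version. We use a conditional hypothesis because $Q_\alpha$ and the test error both depend on $D$.
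\end{remark}

\section{Conclusion}
The difference between a random forest and one of its OOB forests is a two-sample statistic. Treating it as one proves the stability theorem of \cite{wwn} with a single concentration step and improves its parameters. Working with finite forests throughout also reduces the two coverage theorems to one comparison of ranks.

\begin{thebibliography}{99}
\bibitem{amann} N.~Amann, H.~Leeb, and L.~Steinberger. Uncertainty quantification via cross-validation and its variants under algorithmic stability. arXiv:2312.14596, 2023.
\bibitem{book} A.~N. Angelopoulos, R.~F. Barber, and S.~Bates. Theoretical foundations of conformal prediction. arXiv:2411.11824, 2024.
\bibitem{jackknife} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani. Predictive inference with the jackknife+. \emph{The Annals of Statistics}, 49(1):486--507, 2021.
\bibitem{bs} R.~F. Barber and R.~J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.
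\bibitem{biau} G.~Biau and E.~Scornet. A random forest guided tour. \emph{Test}, 25:197--227, 2016.
\bibitem{bousquet} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.
\bibitem{breiman} L.~Breiman. Random forests. \emph{Machine Learning}, 45(1):5--32, 2001.
\bibitem{feldman} V.~Feldman and C.~Zhang. What neural networks memorize and why: Discovering the long tail via influence estimation. \emph{Advances in Neural Information Processing Systems}, 33, 2020.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.
\bibitem{johansson} U.~Johansson, H.~Bostr\"om, T.~L\"ofstr\"om, and H.~Linusson. Regression conformal prediction with random forests. \emph{Machine Learning}, 97:155--176, 2014.
\bibitem{kim} B.~Kim, C.~Xu, and R.~F. Barber. Predictive inference is free with the jackknife+-after-bootstrap. \emph{Advances in Neural Information Processing Systems}, 33:4138--4149, 2020.
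\bibitem{sbw} J.~A. Soloff, R.~F. Barber, and R.~Willett. Bagging provides assumption-free stability. \emph{Journal of Machine Learning Research}, 25(131):1--35, 2024.
\bibitem{sbw2} J.~A. Soloff, R.~F. Barber, and R.~Willett. Stability via resampling: Statistical problems beyond the real line. arXiv:2405.09511, 2024.
\bibitem{banzhaf} J.~T. Wang and R.~Jia. Data Banzhaf: A robust data valuation framework for machine learning. In \emph{International Conference on Artificial Intelligence and Statistics}, 2023.
\bibitem{wwn} Y.~Wang, H.~Wu, and D.~Nettleton. Stability of random forests and coverage of random-forest prediction intervals. \emph{Advances in Neural Information Processing Systems}, 36, 2023. arXiv:2310.18814.
\bibitem{zhang} H.~Zhang, J.~Zimmerman, D.~Nettleton, and D.~J. Nordman. Random forest prediction intervals. \emph{The American Statistician}, 74(4):392--406, 2020.
\end{thebibliography}

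\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
Fix $X$ and $D$ with $Z_{(n)}\le M$, so that every tree predicts a value in $[-M,M]$.

\paragraph{The gaps.} Let $d=(d_1,\ldots,d_n)$ be given by \eqref{eq:gap}, let $\|d\|$ be its Euclidean norm, and put $L=\sum_id_iJ_i$. Since $q\ge0$,
\[
\Var(L)=\big(p(1-p)+q\big)\|d\|^2-q\Big(\sum_id_i\Big)^2\le(1-p)^2\eta\,\|d\|^2 .
\]
As $J_i$ is Bernoulli$(p)$, we have $\Cov(\tree(X),J_i)=p(1-p)d_i$. By Cauchy--Schwarz,
\[
p(1-p)\|d\|^2=\Cov(\tree(X),L)\le M(1-p)\sqrt\eta\,\|d\| .
\]
Hence $\|d\|^2\le\eta M^2/p^2\le3\eta M^2$.

\paragraph{The two samples.} Fix $i$ and condition on the set $O_i$. This restricts each bag separately, so the trees remain independent. If $B_i\ge1$, then
\[
\RF(X)-\RFi(X)=\sum_{b=1}^Bw_b\,\tree_b(X),\qquad w_b=\frac1B-\frac{\I\{b\in O_i\}}{B_i}.
\]
This sum has conditional mean $(1-B_i/B)d_i$, and $\sum_bw_b^2=1/B_i-1/B\le1/B_i$. Therefore
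\begin{equation}\label{eq:key}
\p\left(|\RF(X)-\RFi(X)|\ge\varepsilon+t\ \middle|\ D,X,O_i\right)
\le\frac{d_i^2}{\varepsilon^2}+2e^{-B_it^2/(2M^2)}.
\end{equation}
Indeed, the right side exceeds $1$ if $|d_i|>\varepsilon$ or $B_i=0$, and otherwise \eqref{eq:hoeffding} applies.

\paragraph{Averaging.} Since $B_i\sim\mathrm{Binomial}(B,1-p)$, we have $\E[z^{B_i}]=(p+(1-p)z)^B$. Averaging \eqref{eq:key} over $O_i$ and then over $i$ proves (a). Now integrate over the data, bounding the probability by $1$ when $Z_{(n)}>M$:
\[
\frac1n\sum_{i=1}^n\p\left(|\RF(X)-\RFi(X)|\ge\varepsilon+t\right)\le\delta .
\]
Relabeling the iid training points and the entries of the bags by the same permutation preserves their joint law and changes no tree. So the $n$ terms are equal, which proves (b).\qed

\section{Proof of Corollary \ref{cor:vanish}}
Let $\rho=M_n^2/\min\{n,B\}$, which is at most $1$ for large $n$, and take $M=M_n$ and $\varepsilon=t=\rho^{1/3}$. We have $1-p\ge1/4$ and $q\le(1-p)^2$, so $\eta\le4$. For $u=t^2/(2M^2)\le1/2$ we have $1-e^{-u}\ge u/2$, so $p+(1-p)e^{-u}\le e^{-u/8}$. Thus
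\[
\delta\le12\rho^{1/3}+2\exp\big(-\rho^{-1/3}/16\big)+n\,\p(|Y|>M_n)\to0 .
\]
If $\E[e^{sY^2}]<\infty$, take $M_n^2=1+(2/s)\ln n$. Markov's inequality gives $n\,\p(|Y|>M_n)=O(1/n)$. If $\E[Y^2]<\infty$, then for each $c>0$,
\[
n\,\p(|Y|>c\sqrt n)\le c^{-2}\,\E\big[Y^2\,\I\{|Y|>c\sqrt n\}\big]\to0 .
\]
So $M_n=c_n\sqrt n$ works if $c_n\to0$ slowly enough.\qed

\section{Proof of Theorem \ref{thm:coverage}}
Write $(X_{n+1},Y_{n+1})=(X,Y)$. For each $j\in[n+1]$, let $F_j$ be a forest of $B$ trees with bags uniform on $([n+1]\setminus\{j\})^n$. Use independent bags and seeds for all these forests, and take $F_{n+1}=\RF$. The law of this construction is invariant under relabeling of $[n+1]$. Hence the errors
\[
S_j=|Y_j-F_j(X_j)|,\qquad j\in[n+1],
\]
are exchangeable, and $S_{n+1}$ is the test error.

\subsection{Comparing $S_i$ with $R_i$}
We claim that
\begin{equation}\label{eq:close}
\p(|S_i-R_i|\ge h)\le\delta\qquad\text{for all }i\in[n].
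\end{equation}
By the triangle inequality, $|S_i-R_i|\le|F_i(X_i)-\RFi(X_i)|$. Exchanging the labels $i$ and $n+1$ shows that the right side has the law of $|\RF(X)-G_i(X)|$, where $G_i$ is the average of the trees of $F_i$ that omit $n+1$. The number $B_i'$ of these trees is $\mathrm{Binomial}(B,1-p)$.

Condition on data with $Z_{(n)}\le M$, and on which trees of $F_i$ omit $n+1$. Their bags are then uniform on $([n]\setminus\{i\})^n$, which is the law of $r$ given $i\notin r$. So if $B_i'\ge1$, the difference $\RF(X)-G_i(X)$ is a weighted sum of $B+B_i'$ independent variables in $[-M,M]$. Its mean is $pd_i$, and its squared weights sum to $1/B+1/B_i'\le2/B_i'$. As in \eqref{eq:key}, the conditional probability that $|\RF(X)-G_i(X)|\ge\varepsilon+\sqrt2\,t$ is at most
\[
\frac{d_i^2}{\varepsilon^2}+2e^{-B_i't^2/(2M^2)},
\]
and this also holds when $B_i'=0$. The averaging step of Appendix \ref{app:main} now gives \eqref{eq:close}.

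\subsection{Comparing ranks}
Let $k=\lceil(1-\alpha)(n+1)\rceil$. If $k=n+1$, then $Q_\alpha=\infty$ and $\alpha<1/(n+1)$, so both bounds are trivial. Assume $k\le n$.

Let $K$ be the rank of $S_{n+1}$ among $S_1,\ldots,S_{n+1}$ in increasing order, with ties broken uniformly at random. By exchangeability, $K$ is uniform on $[n+1]$. Call $i\in[n]$ \emph{bad} if $|S_i-R_i|\ge h$, and let $m=\lfloor(n+1)\sqrt\delta\rfloor$. By \eqref{eq:close} and Markov's inequality, the probability that more than $m$ indices are bad is at most $n\delta/(m+1)\le\sqrt\delta$. Suppose that at most $m$ are bad.
\begin{itemize}
\item If $S_{n+1}>Q_\alpha+h$, then at least $k$ indices have $R_i+h<S_{n+1}$. Those that are not bad have $S_i<S_{n+1}$, so $K>k-m$.
\item If $S_{n+1}\le Q_\alpha-h$, then at least $n+1-k$ indices have $R_i-h\ge S_{n+1}$. Those that are not bad have $S_i>S_{n+1}$, so $K\le k+m$.
\end{itemize}
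Consequently,
\begin{align*}
\p(S_{n+1}>Q_\alpha+h)&\le\frac{n+1-k+m}{n+1}+\sqrt\delta\le\alpha+2\sqrt\delta,\\
\p(S_{n+1}\le Q_\alpha-h)&\le\frac{k+m}{n+1}+\sqrt\delta\le1-\alpha+\frac1{n+1}+2\sqrt\delta .
\end{align*}
These are the two claimed bounds.\qed

\section{Proof of Corollary \ref{cor:asymptotic}}
By Corollary \ref{cor:vanish}, Theorem \ref{thm:coverage} applies with $h\to0$ and $\delta\to0$. It therefore suffices to show that the event $Q_\alpha-h<|Y-\RF(X)|\le Q_\alpha+h$ has vanishing probability. Given $X$, $D$, and all bags and seeds, this event confines $Y$ to two fixed intervals of length $2h$, and $Y$ has its conditional law given $X$. The probability is thus at most
\[
2\,\E\Big[\sup_a\p(a\le Y\le a+2h\mid X)\Big].
\]
A continuous distribution function is uniformly continuous, so the supremum tends to $0$ almost surely as $h\to0$. Dominated convergence finishes the proof.\qed

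\end{document}
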